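# Equilibrium Jets Are Incompressible: A Memory Hierarchy for Higher-Order Online Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory an online estimator needs in order to follow its moving batch optimum to high order. Li and Song obtain tracking lag $O(T^{-\nu(m+1)})$ from a jet predictor and a frozen corrector, both evaluated through matrix-free derivative queries. We determine what such rates cost when the number of queries is limited. Our main result is a **memory hierarchy theorem**. Fix $a>1$, and allow $q$ queries between each observation and the corresponding estimate. In large dimension $n$, the memory needed for lag $O(T^{-a})$ is
$$\Theta\big(n^{\,1+\lceil (a-1)/(q+1)\rceil}\log T\big)\ \text{bits}.$$
Thus every power $n^2,n^3,n^4,\dots$ occurs, and storing a rounded Taylor jet is optimal up to an absolute constant. The lower bound holds for polynomial objectives with condition number below $1.01$. It covers all randomized trackers, even those with unlimited computation, free access to past data, and unlimited queries between observations.

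## 1 Introduction

An online estimator is useful to the extent that it can keep up with its batch counterpart using limited storage and limited work. Li and Song [1] express this goal through the decomposition
$$\theta_T=r(S_T)+e_T .$$
Here $S_T$ is a running statistic, the *frozen equilibrium* $r(S)$ solves a score equation $F(r(S),S)=0$, and $e_T$ is the *tracking lag*. They show that a predictor of order $m$ and a corrector of order $\nu$ give localized lag $O(T^{-\nu(m+1)})$. Their compressibility conditions allow the derivatives of $F$ to be applied to vectors without being stored.

This suggests that high-order tracking might be possible with little memory and a few derivative evaluations per observation. We show that in general it is not, and we find the tradeoff at every order.

There is a simple benchmark. Suppose a tracker stores the degree-$j$ Taylor polynomial of the score near the current equilibrium, which takes about $n^{j+1}$ numbers. It can predict the next equilibrium with error $T^{-(j+1)}$, and each score evaluation multiplies the error by $T^{-j}$. With $q$ evaluations the lag is $T^{-1-j(q+1)}$.

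The benchmark looks wasteful, since each step uses the stored tensors only along a few directions. Queries are also adaptive and return exact real numbers, so they might serve to decode a much smaller sketch. We prove that no such scheme saves more than a constant factor.

**Contributions.**

1. **A lower bound at every order.** Lag $T^{-1-(q+1)s}$ requires a constant fraction of the bits in a suitably rounded derivative tensor of order $\lceil s\rceil+1$ (Theorem 2). This holds from horizons polynomial in $n$, and for $q$ up to a constant multiple of $n$.
2. **A matching tracker.** A rounded jet with defect correction meets the bound up to an absolute constant (Theorem 1 and Corollary 1).
3. **A staircase of optimal rates.** If the memory is much more than $n^{j+1}$ words and much less than $n^{j+2}$ words, the best lag exponent tends to $1+j(q+1)$ (Corollary 2).
4. **A likelihood version.** Arbitrarily high powers of $n$ are also needed to follow the maximum likelihood estimator of a correctly specified model (Corollary 3).

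**Scope.** As is usual in memory-constrained optimization [4, 5], the objective is reached through an oracle whose own storage is not charged. Tradeoffs for minimizing a single convex function end at roughly quadratic memory, which suffices for cutting-plane methods. The main content of this paper is the hierarchy above that level.

## 2 Setup

Logarithms are in base 2. We write $B(x,\rho)$ for a closed Euclidean ball, and $B_\rho=B(0,\rho)$.

### 2.1 Statistic-indexed objectives

Let $Y_1,Y_2,\dots$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, and let $S_t=t^{-1}\sum_{i\le t}Y_i$. Then $|S_t|\le1$ and $|S_t-S_{t-1}|\le 2/t$.

**Definition 1 (Objective class).** The class $\mathfrak F_n$ consists of the smooth functions $\Psi$ on $B_4\subset\mathbb R^n$ such that
$$\nabla\Psi(0)=0,\qquad \tfrac12I\preceq\nabla^2\Psi\preceq2I,\qquad \|D^j\Psi\|_{\rm op}\le1\quad(j\ge3).$$
The frozen objective is $\mathcal L_S(\theta)=\Psi(\theta)-\langle S,\theta\rangle$, and its score is $F(\theta,S)=\nabla\Psi(\theta)-S$.

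By Lemma I.1, the equilibrium map $r=(\nabla\Psi)^{-1}$ is 2-Lipschitz and sends $B_1$ into $B_2$. The score depends on the data only through $S$. The closure identities that define EM-jet-compressibility in [1] therefore hold at every order.

### 2.2 Jet queries and trackers

**Definition 2 (Jet query).** A query specifies $\theta\in B_4$, an order $j\ge0$, and vectors $v_1,\dots,v_j$. It returns the exact vector $D^j\nabla\Psi(\theta)[v_1,\dots,v_j]\in\mathbb R^n$.

A score, a Hessian–vector product, or any other derivative action of [1] costs at most one query.

**Definition 3 (Tracker).** A *$q$-query tracker* enters step $t$ with a state of $M_t$ bits. Its initial state does not depend on $\Psi$. Each step has two phases.

- *Response.* The tracker receives $Y_t$, makes at most $q$ adaptive queries, and outputs $\theta_t$.
- *Preparation.* It makes any finite number of further queries and writes a state of $M_{t+1}$ bits.

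All decisions are Borel functions of the state, the answers received during the step, $t$, the observations $Y_1,\dots,Y_t$, and an independent random seed.

Only knowledge of $\Psi$ that is carried between steps is charged. A lower bound in this model also applies to trackers that make $q$ queries per step in total.

### 2.3 Lag and memory cost

Set $\mathcal E_T=\sup_{\Psi\in\mathfrak F_n}\|\theta_T-r(S_T)\|_{L^2}$. The number of words of $\log T$ bits needed for lag exponent $a$ is
$$\mathsf W_n(a,q)=\inf\Big\{\limsup_{T\to\infty}\frac{M_T}{\log T}\ :\ q\text{-query trackers with }\mathcal E_T=O(T^{-a})\Big\}.$$
For $a>1$ we use the parameters
$$s=\frac{a-1}{q+1},\qquad p=\lceil s\rceil+1,\qquad \gamma=s+2-p\in(0,1]. \tag{1}$$

## 3 Method

### 3.1 Rounded-jet predictor

The tracker stores an anchor $z$ and symmetric tensors $A_j\approx D^j\Psi(z)$ for $1\le j\le p$. They define the model
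$$\widetilde\Psi(\theta)=\sum_{j=1}^p\frac1{j!}A_j[(\theta-z)^{\otimes j}].$$

Preparation uses one query per step, in cycles of $N+1$ steps, where $N=\binom{n+p-1}{p-1}$. In the first step $\tau$ of a cycle, the tracker projects $z-\frac12F(z,S_\tau)$ onto $B_2$ and rounds the result to within $1/\tau$. This is the new anchor. Initially $z=0$.

The other $N$ steps read the derivatives at the new anchor along coordinate directions. Entries of order $j$ are rounded to multiples of $\tau^{-(s+2-j)}$. Entries of $A_p$ are overwritten in place. The new anchor and the lower-order tensors go into a spare buffer, which becomes active when the cycle ends.

### 3.2 Defect corrector

Let $\widetilde r$ be the inverse of $\nabla\widetilde\Psi$ restricted to $B(z,t^{-1/2})$. The response at time $t$ is
$$x_0=\widetilde r(S_t),\qquad x_{i+1}=\widetilde r\big(\nabla\widetilde\Psi(x_i)-F(x_i,S_t)\big),\qquad \theta_t=x_q. \tag{2}$$
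If $\nabla^2\widetilde\Psi\succeq I/4$ fails on that ball, or some term of (2) is undefined, the tracker outputs $0$.

## 4 Theory

We first bound the cost of this tracker, then show that the cost is unavoidable, and finally read off the optimal rates. The two theorems are proved in Appendices I–III.

### 4.1 Attainable lag

**Theorem 1 (Rounded-jet tracking).** Let $s>0$ and $q\ge0$. Uniformly over $\Psi\in\mathfrak F_n$ and all data sequences, the tracker of Section 3 satisfies
$$|\theta_t-r(S_t)|=O_{n,s,q}\big(t^{-1-(q+1)s}\big).$$
Its memory satisfies
$$\limsup_{t\to\infty}\frac{M_t}{\log t}\le\gamma\binom np+O_s(n^{p-1}).$$
The anchors alone have lag $O(1/t)$ and occupy $O(n\log (nt))$ bits.

### 4.2 Memory lower bound

**Theorem 2 (Jets are incompressible).** For every $s>0$ there is a constant $C_s$ with the following property. Let $n\ge C_s$, $T\ge n^{C_s}$ and $q+1\le2^{-19}n$. Every $q$-query tracker with $\mathcal E_T\le T^{-1-(q+1)s}$ has
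$$M_T\ \ge\ 2^{-26}\,\gamma\binom np\log T .$$
This remains true if the lag bound is required only for polynomials of degree at most $p$ whose Hessians have condition number below $1.01$. It also remains true if each query may return any $n$ linear functionals of the polynomial.

The proof perturbs $|\theta|^2/2$ by a Gaussian polynomial $P$ and replays step $T$ on many independent observations, always from the same state. In each replay we follow the uncertainty that remains in $\nabla P$ at the true equilibrium. A query should reduce it by a factor of about $T^{p-2}$ at most. A successful tracker must gain a further factor $T^{\gamma}$ per query, on average.

The difficulty is that the equilibrium depends nonlinearly on $P$. Conditioning on it destroys the Gaussian structure, and describing it directly costs too many bits. We show that the points of small uncertainty lie near a Lipschitz graph of dimension $k\approx n/24$. The equilibrium can therefore be located by paying for $k$ coordinates, after which it predicts $2k$ fresh Gaussian coordinates. The surplus, summed over all queries and replays, must be paid for by the state.

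### 4.3 The memory hierarchy

**Corollary 1 (Memory for a prescribed rate).** In the notation (1), if $n$ is sufficiently large in terms of $s$ and $q+1\le2^{-19}n$, then
$$2^{-27}\gamma\binom np\ \le\ \mathsf W_n(a,q)\ \le\ \gamma\binom np+O_s(n^{p-1}).$$

The upper bound is Theorem 1. For the lower bound, apply Theorem 2 at large $T$ with $s-\gamma/2$ in place of $s$. This leaves $p$ unchanged and absorbs the constant in $O(T^{-a})$.

**Corollary 2 (Rate for a prescribed memory).** Fix integers $j,q\ge0$, and suppose that $w_n/n^{j+1}\to\infty$ and $w_n/n^{j+2}\to0$. Then
$$\lim_{n\to\infty}\ \sup\{a:\mathsf W_n(a,q)\le w_n\}=1+j(q+1).$$

The exponent is attained by Theorem 1 with $s=j$, or by the anchors when $j=0$. Corollary 1 excludes $s=j+\gamma$ for each fixed $\gamma\in(0,1]$.

The table gives the order of $\mathsf W_n$ for several of the rates in [1].

| $(m,\nu)$ | Lag | $q=0$ | $q=1$ | $q=2$ | $q=4$ |
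|---|---|---|---|---|---|
| $(1,1)$ | $T^{-2}$ | $n^2$ | $n^2$ | $n^2$ | $n^2$ |
| $(1,2)$ | $T^{-4}$ | $n^4$ | $n^3$ | $n^2$ | $n^2$ |
| $(2,2)$ | $T^{-6}$ | $n^6$ | $n^4$ | $n^3$ | $n^2$ |
| $(2,3)$ | $T^{-9}$ | $n^9$ | $n^5$ | $n^4$ | $n^3$ |

## 5 Likelihood specialization

Given $\Psi\in\mathfrak F_n$, consider the model in which $Y\in\{\pm n^{-1/2}\}^n$ has independent coordinates and mean $\mu(\theta)=\nabla\Psi(\theta)$. The parameter ranges over those $\theta\in B_4$ with $|\mu_i(\theta)|\le n^{-1/2}$ for all $i$.

Our data follow this model with $\theta=0$, whatever $\Psi$ is. The likelihood is maximized exactly when $\mu(\theta)=S_t$, so the maximum likelihood estimator is $r(S_t)$. At interior points the average negative log-likelihood has gradient
$$\nabla^2\Psi(\theta)\,\operatorname{diag}\big(n^{-1}-\mu_i(\theta)^2\big)^{-1}\big(\mu(\theta)-S_t\big).$$
This gradient costs two jet queries, so Corollary 1 gives the following.

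**Corollary 3 (Following the maximum likelihood estimator).** Fix $a>1$ and $q\ge0$, and let $n$ be sufficiently large. Suppose an estimator evaluates the likelihood score $q$ times per observation and stays within $O(T^{-a})$ of the maximum likelihood estimator in $L^2$, uniformly over these models. Then it uses $\Omega\big(n^{1+\lceil(a-1)/(2q+1)\rceil}\log T\big)$ bits.

## 6 Discussion and limitations

The rates of [1] assume exact equilibrium derivatives, and these involve linear solves. Our results show that, over general compressible objectives, a bounded number of matrix-free operations cannot supply that accuracy unless memory grows with the order. With $o(n^2)$ words, the attainable exponent is at most $1+o(1)$. First-order efficiency is unaffected, because lag $O(1/T)$ already meets the transfer condition of [1].

Some restriction on $q$ is necessary. With $(n+1)\lceil\log a\rceil$ queries, a tracker can take $\lceil\log a\rceil$ exact Newton steps from the anchor and reach lag $O(T^{-a})$ with $O(n)$ words.

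Structured models can also escape the bound. In the latent Gaussian example of [1], the restart formula $G^{-1}(D-G)G^{-1}$ solves the score equation exactly whenever it is positive definite.

We have not optimized the constants, so the required dimension is very large. We do not know whether the leading constant in Theorem 1 is optimal at every order.

## Related Works

**Predictor–corrector tracking.** The equilibrium formulation and the derivative primitives come from [1], which builds on prediction–correction methods such as [2]. The division of a step into preparation and response follows real-time iteration [3]. Our upper bound combines two classical devices: rounding Taylor coefficients according to their order [16], and defect correction [17].

**Memory in convex optimization.** Following the question of [4], the works [5–9] prove query lower bounds under subquadratic memory for a single nonsmooth minimization or feasibility problem. The closest work in motivation is [10], which relates offline memory to online accuracy in parametric optimization, with projected gradient descent as the online method. Theorem 2 allows every online method and uses polynomial objectives. We know of no earlier hierarchy that is tight at every power of the dimension.

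**Matrix–vector complexity.** The lower bounds of [11, 12] treat one linear system with no stored information about the matrix. We share their principle that part of a random instance stays hidden from adaptive queries. Linear systems correspond to our lowest level, $p=2$.

**Preprocessing lower bounds.** Turning a successful algorithm into a short description of its oracle goes back to [13, 14]. Replaying many instances against one advice string is also standard; see [15]. The ingredients specific to this paper are the geometric statement in Proposition II.2 and its use to locate an implicitly defined equilibrium one scale at a time.

## Appendix I. The rounded-jet tracker

### Lemma I.1 (local inversion)

**Claim.** Suppose $\nabla^2f\succeq\mu I$ on $B(x,\rho)$, with $\mu>0$. Then $\nabla f$ is injective there, its inverse is $\mu^{-1}$-Lipschitz, and its image contains $B(\nabla f(x),\mu\rho)$.

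**Proof.** Strong monotonicity gives the first two assertions. If $|w-\nabla f(x)|<\mu\rho$, then $\langle\nabla f(y)-w,y-x\rangle>0$ on the boundary. Hence $f-\langle w,\cdot\rangle$ has an interior minimizer, where $\nabla f=w$. The image is compact, so it contains the closed ball. ∎

### Proof of Theorem 1

Implicit constants in Steps 1–3 depend only on $n,s,q$.

**STEP 1 (anchors).** The map $\theta\mapsto\theta-\frac12F(\theta,S)$ is $\frac34$-Lipschitz and fixes $r(S)\in B_2$. Let $\tau_i=1+i(N+1)$ be the cycle starts, and let $d_i$ be the distance from the anchor created at $\tau_i$ to $r(S_{\tau_i})$. Projection is nonexpansive, so
$$d_i\le\tfrac34\big(d_{i-1}+4(N+1)/\tau_{i-1}\big)+1/\tau_i .$$
Thus $d_i=O(1/\tau_i)$. At time $t$, with $h=1/t$, the active and buffered anchors are both within $O(h)$ of $r_t:=r(S_t)$.

**STEP 2 (model error).** We have $\|A_j-D^j\Psi(z)\|=O(h^{s+2-j})$ for $1\le j\le p$. For $j<p$ this is the rounding error. An entry of $A_p$ may have been read at the buffered anchor, which adds $O(h)=O(h^\gamma)$.

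Put $E=\nabla\Psi-\nabla\widetilde\Psi$. At distance $\rho\le1$ from $z$, Taylor's theorem gives
$$|E|=O\Big(\rho^p+\sum_{j=1}^ph^{s+2-j}\rho^{j-1}\Big),\qquad \|DE\|=O\Big(\rho^{p-1}+\sum_{j=2}^ph^{s+2-j}\rho^{j-2}\Big).$$
For large $t$ it follows that $\nabla^2\widetilde\Psi\succeq I/4$ on $B(z,h^{1/2})\supset B(r_t,h)$. Since $p-1\ge s$, we also have $|E|=O(h^{s+1})$ and $\|DE\|=O(h^s)$ on $B(r_t,h)$.

**STEP 3 (correction).** The defining equations are
$$\nabla\widetilde\Psi(r_t)=S_t-E(r_t),\qquad\nabla\widetilde\Psi(x_0)=S_t,\qquad\nabla\widetilde\Psi(x_{i+1})=S_t-E(x_i).$$
By Lemma I.1 and induction, for large $t$ all the iterates exist in $B(r_t,h)$, and
$$|x_0-r_t|=O(h^{s+1}),\qquad|x_{i+1}-r_t|=O(h^s)\,|x_i-r_t|.$$
This gives the rate. At the finitely many earlier times the lag is at most $6$.

**STEP 4 (memory).** The tensor $A_p$ has $\binom{n+p-1}p=\binom np+O_p(n^{p-1})$ distinct bounded entries, each taking $\gamma\log t+O(1)$ bits. The rest of the state has $O_s(n^{p-1})$ entries of $O_s(\log(nt))$ bits each. ∎

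## Appendix II. Geometry of the unmeasured coefficients

**Notation.** Fix $p\ge2$, and let $n$ be sufficiently large in terms of $p$. Let $\mathcal H$ be the Euclidean space whose orthonormal basis is the monomials $\prod_{i\in I}\theta_i$ with $|I|=p$. Put
$$d=\binom np,\quad k=\Big\lfloor\frac n{24}\Big\rfloor\ge\frac n{48},\quad\eta=2^{-15},\quad L=p!\,8^p,\quad c_0=(8\,p!)^{-1/2},\quad\varrho=\frac{c_0}{2L}.$$
Each $Q\in\mathcal H$ is represented by a symmetric tensor of Frobenius norm at most $|Q|$. Therefore
$$\|D^jQ(\theta)\|_{\rm op}\le L|Q|\qquad(\theta\in B_8,\ j\ge1).\tag{II.1}$$

Write $\Pi_V$ for orthogonal projection and $\sigma_i$ for the $i$-th largest singular value. For a subspace $V\subset\mathcal H$, define
$$K_V(u):\mathcal H\to\mathbb R^n,\qquad K_V(u)Q=\nabla(\Pi_{V^\perp}Q)(u).$$
This operator describes the part of the gradient at $u$ that remains unknown after $V$ has been measured. On $B_8$ it has norm at most $L$ and is $L$-Lipschitz in $u$. If $V\subset W$ and $\dim W-\dim V\le g$, interlacing gives
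$$\sigma_{i+g}(K_V(u))\le\sigma_i(K_W(u))\le\sigma_i(K_V(u)).\tag{II.2}$$
All eigenvectors and ties below are chosen by fixed Borel rules.

### Lemma II.1 (a fresh observation sees few measured directions)

For $j=1,2$ and $y\in\{\pm n^{-1/2}\}^n$, let $J_jQ=(\partial_AQ(y))_{|A|=j}$, indexed by the $j$-subsets $A$ of the coordinates. Put $\kappa_j=n^{j-p}\binom{n-2j}{p-j}$, so that $\kappa_j\ge1/(2\,p!)$ for large $n$.

Call $y$ *regular for $V$* if, for both values of $j$, the matrix $J_j\Pi_{V^\perp}J_j^*$ has at most $64\eta n^j$ eigenvalues below $\kappa_j/2$.

**Claim.** If $\dim V\le\eta d$, a uniform $y$ is regular for $V$ with probability at least $7/8$.

**Proof.**

**STEP 1 (Gram matrix).** This is a standard computation with inclusion matrices; compare [18]. Let $\chi_A=\prod_{i\in A}\operatorname{sign}y_i$. Counting the $p$-sets that contain $A\cup A'$ and using Vandermonde's identity,
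$$(J_jJ_j^*)_{A,A'}=n^{j-p}\chi_A\chi_{A'}\binom{n-2j+|A\cap A'|}{n-p}=n^{j-p}\chi_A\chi_{A'}\sum_{i=0}^j\binom{|A\cap A'|}{i}\binom{n-2j}{n-p-i}.$$
Each matrix $\big(\binom{|A\cap A'|}i\big)_{A,A'}$ is a Gram matrix, and for $i=j$ it is the identity. Hence $J_jJ_j^*\succeq\kappa_jI$.

**STEP 2 (averaging).** Distinct sign characters are orthogonal, so $\mathbb E\,J_j^*J_j=n^{j-p}\binom pjI$. For large $n$ this gives
$$\mathbb E\operatorname{tr}(J_j\Pi_VJ_j^*)\le\eta\, n^{j-p}\binom np\binom pj=\eta\, n^{j-p}\binom nj\binom{n-j}{p-j}\le2\eta\kappa_jn^j .$$
By Markov's inequality, with probability at least $7/8$ the trace is at most $32\eta\kappa_jn^j$ for both $j$. In that case $J_j\Pi_VJ_j^*$ has at most $64\eta n^j$ eigenvalues above $\kappa_j/2$. Subtract it from $J_jJ_j^*$ and apply the min–max principle. ∎

### Proposition II.2 (points of small uncertainty lie near a graph)

**Claim.** To every pair $(y,W)$ one can assign a $k$-dimensional subspace $Z(y,W)\subset\mathbb R^n$ with the following properties. Suppose $y$ is regular for $V$, and let $u,u'\in B(y,\varrho)$.

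1. $\sigma_{6k}(K_V(u))\ge\varrho L$.
2. If $W\supset V$ and $\dim W-\dim V\le\eta n^2$, then, with $Z=Z(y,W)$,
$$|u-u'|\le\frac2\varrho\Big(\sigma_{6k}(K_W(u))+\sigma_{6k}(K_W(u'))+|\Pi_Z(u-u')|\Big).$$

**Proof.** Regularity with $j=1$ gives $\sigma_{6k}(K_V(y))\ge\sqrt{\kappa_1/2}\ge c_0=2\varrho L$. Part 1 follows from the Lipschitz bound. We now prove part 2.

**STEP 1 (construction of $Z$).** Define $HQ=\nabla^2(\Pi_{W^\perp}Q)(y)$, with values in the symmetric matrices under the Frobenius inner product. Let $X_1,\dots,X_g$ be an orthonormal basis for the span of the eigenvectors of $HH^*$ with eigenvalue below $\kappa_2$. Let $Z$ be spanned by the top $k$ eigenvectors of $G=\sum_\alpha X_\alpha^2$.

The operator $HH^*$ vanishes on diagonal matrices. In the natural orthonormal basis of the off-diagonal matrices it equals $2J_2\Pi_{W^\perp}J_2^*$. Replacing $V$ by $W$ is a perturbation of rank at most $\eta n^2$. Regularity therefore gives
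$$\operatorname{tr}G=g\le65\eta n^2+n\le66\eta n^2 .$$
Hence every $w\perp Z$ satisfies $w^\top Gw\le(g/k)|w|^2\le n|w|^2/8$.

**STEP 2 (directions orthogonal to $Z$).** Put $H_wQ=(HQ)w$. Then $H_w^*v=H^*\big(\tfrac12(vw^\top+wv^\top)\big)$, and so
$$|H_w^*v|^2\ge\kappa_2\Big(\tfrac12|v|^2|w|^2-\sum_\alpha\langle v,X_\alpha w\rangle^2\Big).$$
The subtracted quadratic form in $v$ has trace $w^\top Gw$. If $w\perp Z$, it has at most $n/2$ eigenvalues above $|w|^2/4$. Since $12k\le n/2$,
$$\sigma_{12k}(H_w)\ge\tfrac12\sqrt{\kappa_2}\,|w|\ge c_0|w|\qquad(w\perp Z).$$

**STEP 3 (differences).** Let $w=u-u'$. By (II.1),
$$\|K_W(u)-K_W(u')-H_w\|\le L\varrho|w|=\tfrac12c_0|w|,\qquad\|H_{\Pi_Zw}\|\le L|\Pi_Zw|.$$
Apply Step 2 to $w-\Pi_Zw$, and use Weyl's inequality $\sigma_{12k}(A-A')\le\sigma_{6k}(A)+\sigma_{6k}(A')$. This gives
$$c_0\big(|w|-|\Pi_Zw|\big)\le\sigma_{6k}(K_W(u))+\sigma_{6k}(K_W(u'))+L|\Pi_Zw|+\tfrac12c_0|w| .$$
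Rearranging proves part 2, because $c_0\le1\le L$ and $4L/c_0=2/\varrho$. ∎

### Lemma II.3 (counting candidate equilibria)

Put $\beta=\varrho/(2L)$. A *$\lambda$-cell* is a closed cube of the standard grid with side $\beta\lambda/\sqrt n$, so its diameter is $\beta\lambda$.

**Claim.** Assume the hypotheses of Proposition II.2(2). Let $\Gamma-\mathrm{id}$ be $(\varrho/4)$-Lipschitz on $B(y,\varrho)$. For any $v\in\mathbb R^n$ and $\lambda,\rho>0$, the set
$$\mathcal U=\big\{u\in B(y,\varrho):\ \sigma_{6k}(K_W(u))\le\lambda,\ \ |\Pi_Z(\Gamma(u)-v)|\le\rho\big\}$$
meets at most $C_1^n\max(1,\rho/\lambda)^k$ of the $\lambda$-cells, where $C_1=255/(\varrho\beta)$.

**Proof.** For $u,u'\in\mathcal U$, Proposition II.2 and the Lipschitz assumption give
$$|u-u'|\le\frac4\varrho\big(2\lambda+|\Pi_Z(\Gamma(u)-\Gamma(u'))|\big).$$
A ball of radius $\rho$ in $Z$ is covered by at most $(1+2\rho/\lambda)^k$ balls of radius $\lambda$. The preimage of each in $\mathcal U$ has diameter at most $16\lambda/\varrho$. The cells that meet this preimage therefore lie in a ball of radius $17\lambda/\varrho$. Since $\operatorname{vol}B_1\le(5/\sqrt n)^n$, there are at most $(85/(\varrho\beta))^n$ of them. Multiplying the two counts proves the claim. ∎

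## Appendix III. The memory lower bound

This appendix proves Theorem 2. Write
$$M=M_T,\qquad h=1/T,\qquad\delta=h^{p-2},\qquad\varepsilon=h^{(q+1)s},\qquad b=\beta/(9L).$$
Then $\varepsilon/\delta^{q+1}=h^{\gamma(q+1)}$. We take $C_s$ large enough for Appendix II, for $\varepsilon\le1/8$, and for the further requirements stated below.

### III.1 Reduction to one step

**The prior.** Let $P\sim\mathcal N(0,\xi^2I_{\mathcal H})$ with $\xi^2=b^2/(16d)$, and set
$$\Psi_P(\theta)=\tfrac12|\theta|^2+P(\theta).$$
With probability at least $15/16$ we have $|P|\le b$. On that event, (II.1) shows that $\Psi_P\in\mathfrak F_n$ and that its Hessians have condition number below $1.01$.

Call a response *successful* if $|P|\le b$ and $|\theta_T-r(S_T)|\le4h\varepsilon$. By Chebyshev's inequality, success has probability at least $7/8$. Fix $Y_1,\dots,Y_{T-1}$ and the seed so that this still holds over the independent pair $(P,y)$, where $y=Y_T$.

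Now $S_T=\bar S+hy$ for a fixed $\bar S\in B_1$. The state entering step $T$ is a function $\omega(P)\in\{0,1\}^M$, which we define arbitrarily when $|P|>b$. Given a state and $y$, the response is a deterministic procedure with at most $q$ adaptive queries. Each query amounts to $n$ linear functionals of $P$. We use nothing else about the queries.

**Local coordinates.** Fix a $bh$-net of $B_2$ with at most $(5T/b)^n$ points. For a net point $z$, define
$$\Gamma(u)=u+h^{-1}\big[z-\bar S+\nabla P(z+hu)-\nabla P(hu)\big].$$
In the Taylor expansion of $\nabla P(z+hu)$ at $z$, the top term is $\nabla P(hu)$. Hence $\Gamma$ depends on $P$ only through the numbers
$$\partial_AP(z),\qquad1\le|A|\le p-1.\tag{III.1}$$
By homogeneity, the rescaled equilibrium $u_*=(r(S_T)-z)/h$ solves
$$\Gamma(u_*)+\delta\nabla P(u_*)=y.\tag{III.2}$$

Suppose that $|P|\le b$ and that $z=z(P)$ is a net point within $bh$ of $r(\bar S)$. Then $|\Gamma(0)|\le2b$ and $|u_*|\le3$. By (II.1), $\Gamma-\mathrm{id}$ is $2Lb$-Lipschitz on $B_4$. Together with (III.2), these facts give
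$$\operatorname{Lip}(\Gamma-\mathrm{id})\le\varrho/4,\qquad\operatorname{Lip}(\Gamma+\delta\nabla P)\le2,\qquad|u_*-y|\le9Lb=\beta,\tag{III.3}$$
where the Lipschitz constants are taken on $B_4$.

### III.2 Messages and the verifier

Let
$$R=\Big\lfloor\frac{\eta d}{4(q+1)n}\Big\rfloor .$$
Since $d\ge n^2/4$ and $q+1\le\eta n/16$, we have $R\ge1$. Therefore
$$k(q+1)R\ge\eta d/384.\tag{III.4}$$
Draw independent uniform observations $y_1,\dots,y_R$, independent of $P$. Each defines one *run* of step $T$.

The *scales* are the numbers $L2^{-i}$ for $0\le i\le i_*$. Here $i_*$ is chosen so that the smallest scale $\lambda_{\min}$ lies in $[4L\varepsilon,8L\varepsilon)$. In particular $i_*\le ns\log T$.

A *message* consists of a state $\omega$, a net point $z$, and a subset of the runs, which are called *used*. For each used run it also contains:

- a sequence of scales $L=\lambda_0\ge\lambda_1\ge\dots\ge\lambda_\ell=\lambda_{\min}$, with $1\le\ell\le q+1$;
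- for each $1\le j\le\ell$, a positive integer
$$\iota_j\le C_1^n\max(1,1/x_j)^k,\qquad\text{where }x_j=\frac{\lambda_j}{\delta\lambda_{j-1}}.\tag{III.5}$$

A *verifier* knows $y_1,\dots,y_R$ and checks a message by making adaptive linear measurements of $P$. We identify functionals with vectors in $\mathcal H$. At any moment, $V$ denotes the span of all functionals measured so far, including those of earlier runs.

The verifier first measures (III.1), which determines $\Gamma$. It then processes the used runs in order. In a run with observation $y$, it starts the tracker's response from state $\omega$, padded to exactly $q$ queries. It appends a $(q+1)$-th query $\nabla P(u_{\rm out})$, where $z+hu_{\rm out}$ is the tracker's output. It sets $\hat u_0=y$ and lets $W_0$ be the current $V$. Round $j=1,\dots,\ell$ has four parts.

**(a) Inspect.** Let $W_j$ be the span of $V$ and the functionals of the $j$-th query. Do not measure these functionals yet. Put $Z=Z(y,W_j)$.

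**(b) Locate.** Measure $\Pi_Z\nabla P(\hat u_{j-1})$. This determines the set
$$\mathcal U_j=\Big\{u\in B(y,\varrho):\ \sigma_{6k}(K_{W_j}(u))\le\lambda_j,\ \ \big|\Pi_Z\big(\Gamma(u)+\delta\nabla P(\hat u_{j-1})-y\big)\big|\le\delta\lambda_{j-1}\Big\}.$$
List the $\lambda_j$-cells that meet $\mathcal U_j$ in lexicographic order. Let $\hat u_j$ be the centre of cell number $\iota_j$, and reject if there is no such cell.

**(c) Test.** Reject unless
$$\sigma_{2k}(K_V(\hat u_j))\ge\varrho\lambda_{j-1}/2.\tag{III.6}$$
Let $E$ be spanned by the top $2k$ left singular vectors of $K_V(\hat u_j)$. Measure $\Pi_E\nabla P(\hat u_j)$, and reject unless
$$\big|\Pi_E\big(\Gamma(\hat u_j)+\delta\nabla P(\hat u_j)-y\big)\big|\le\lambda_j.\tag{III.7}$$

**(d) Answer.** Measure the $j$-th query. If $j\le q$, pass the answer to the tracker.

The message is *accepted* if the verifier never rejects.

A round measures at most $n+3k\le2n$ functionals, and (III.1) has at most $\eta d/2$ entries for large $n$. Thus, throughout the procedure,
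$$\dim V\le\eta d,\qquad\dim W_j-\dim W_0\le2(q+1)n\le\eta n^2.\tag{III.8}$$

Let $\mathcal A$ be the event that some message with at least $R/2$ used runs is accepted.

### Proposition III.3 (a successful tracker yields an accepted message)

**Claim.** $\mathbb P(\mathcal A)\ge1/2$.

**Proof.** We build a message from $P$ and the observations. If $|P|>b$, use no runs. Otherwise take $\omega=\omega(P)$ and $z=z(P)$, and go through the runs in order. Use a run exactly when its response is successful and its observation is regular for the current $V$. We show that each used run can be completed without rejection.

**STEP 1 (scales).** In round $j$, put $f_j=\sigma_{6k}(K_{W_j}(u_*))\le L$, and let $\lambda_j$ be the smallest scale that is at least $f_j$. Stop at the first $j\ge1$ with $\lambda_j=\lambda_{\min}$. The spaces $W_j$ increase, so the scales are nonincreasing.

The run stops by round $q+1$. Indeed, $K_{W_{q+1}}(u_{\rm out})=0$, and success gives $|u_{\rm out}-u_*|\le4\varepsilon$. Hence $f_{q+1}\le4L\varepsilon\le\lambda_{\min}$.

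Define $f_0$ in the same way from $W_0$. In every round $j$ that is executed,
$$f_{j-1}\ge\varrho\lambda_{j-1}.\tag{III.9}$$
For $j=1$ this is Proposition II.2(1), which applies by (III.3). For $j>1$, the run did not stop in round $j-1$, so $f_{j-1}>\lambda_{j-1}/2$.

**STEP 2 (locations).** We maintain the bound $|\hat u_j-u_*|\le\beta\lambda_j$. It holds for $j=0$ by (III.3). If it holds for $j-1$, then (III.2) gives
$$\big|\Gamma(u_*)+\delta\nabla P(\hat u_{j-1})-y\big|=\delta\,|\nabla P(\hat u_{j-1})-\nabla P(u_*)|\le\delta Lb\beta\lambda_{j-1}\le\delta\lambda_{j-1}.$$
Since also $f_j\le\lambda_j$, we have $u_*\in\mathcal U_j$. Choose $\iota_j$ to name a cell that contains $u_*$. Lemma II.3 applies by (III.3) and (III.8), and it shows that this index satisfies (III.5).

**STEP 3 (tests).** At the start of part (c), $V$ contains $W_{j-1}$ and has at most $4k$ further dimensions. At most $3k$ come from parts (b) and (c) of the preceding round, and at most $k$ from part (b) of this round. By (II.2), (III.9) and the Lipschitz bound,
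$$\sigma_{2k}(K_V(\hat u_j))\ge f_{j-1}-L\beta\lambda_j\ge\varrho\lambda_{j-1}/2 .$$
This is (III.6). By (III.2) and (III.3), the residual in (III.7) is at most $2\beta\lambda_j\le\lambda_j$. So the message is accepted.

**STEP 4 (number of used runs).** Each run is successful with probability at least $7/8$. When run $i$ is reached, the space $V$ is a function of $P,y_1,\dots,y_{i-1}$, and so is independent of $y_i$. By (III.8) and Lemma II.1, $y_i$ fails to be regular with probability at most $1/8$.

Each run is therefore used with probability at least $3/4$. By Markov's inequality applied to the number of unused runs, at least $R/2$ runs are used with probability at least $1/2$. ∎

### Proposition III.4 (accepted messages are rare)

**Claim.**
$$\mathbb P(\mathcal A)\le2^{M+R}\,(5T/b)^n\,h^{\gamma k(q+1)R/4}.$$

**Proof.** Fix the observations. We bound the acceptance probability of each fixed message and then sum over messages.

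**STEP 1 (one round).** For a fixed message, every measured functional is determined by the earlier measurements. By induction on the measurements, $\Pi_{V^\perp}P$ has conditional law $\mathcal N(0,\xi^2\Pi_{V^\perp})$ given the past.

Suppose (III.6) holds. Given the past, the $2k$ coordinates of the residual in (III.7) along the singular vectors are independent Gaussians. Each has standard deviation at least $\xi\delta\varrho\lambda_{j-1}/2$. A Gaussian with any mean and standard deviation $\varsigma$ lies in $[-\lambda,\lambda]$ with probability at most $\lambda/\varsigma$. The conditional probability of passing the test is therefore at most
$$\pi_j=\min\Big\{1,\ \Big(\frac{2x_j}{\varrho\xi}\Big)^{2k}\Big\}.$$
This bound depends only on the message. Hence the message is accepted with probability at most the product of the $\pi_j$ over all its rounds.

**STEP 2 (sum over locations).** Multiply $\pi_j$ by the number of choices in (III.5). Use the second term of the minimum when $x_j\le1$, and the first when $x_j>1$. In both cases,
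$$C_1^n\max(1,1/x_j)^k\,\pi_j\le C_1^n\Big(\frac2{\varrho\xi}\Big)^{2k}x_j^k\le(C_2\,d\,x_j)^k ,$$
where $C_2=64\,C_1^{48}/(\varrho b)^2$ depends only on $p$.

**STEP 3 (sum over scales).** Within a run the ratios telescope. Since $\ell\le q+1$ and $\delta\le1$,
$$\prod_{j=1}^\ell x_j=\frac{\lambda_{\min}}{L\delta^\ell}\le\frac{8\varepsilon}{\delta^{q+1}}=8h^{\gamma(q+1)} .$$
There are at most $(i_*+2)^{q+1}$ scale sequences. The sum of $\prod_j\pi_j$ over all choices for one used run is therefore at most
$$\Big[(i_*+2)\,(8C_2\,d\,h^\gamma)^k\Big]^{q+1}\le h^{\gamma k(q+1)/2}.$$
The last inequality holds once $8C_2n^p(ns\log T+2)\le T^{\gamma/2}$. For large $C_s$, this follows from $n\ge C_s$ and $T\ge n^{C_s}$.

**STEP 4 (remaining choices).** There are $2^M$ states, at most $(5T/b)^n$ net points, and at most $2^R$ sets of used runs. Each of the at least $R/2$ used runs contributes the factor from Step 3. A union bound proves the claim. ∎

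### III.5 Conclusion of Theorem 2

Propositions III.3 and III.4, together with (III.4), give
$$M\ \ge\ \frac{\gamma\eta d}{1536}\log T-n\log(5T/b)-R-1 .$$
We have $d\ge n^2/4$ and $R\le d/n$. For large $C_s$, the subtracted terms therefore total at most $\gamma\eta d\log T/6144$. Hence
$$M\ \ge\ \frac{\gamma\eta d}{2048}\log T=2^{-26}\,\gamma\binom np\log T .\qquad∎$$
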